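# Online Bandit Learning with Non-convex Losses and Persistent Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online bandit learning on the unit ball when each loss is an unknown non-increasing function of the inner product with an unknown target vector. The existing regret bound for this class is sublinear only if the variation of the targets is sublinear. We ask what the regret is when the targets keep fluctuating within a spherical cap of angle $\theta$. For scalar functions with $f''\ge-\kappa|f'|$, the answer is governed by $\lambda=\kappa\sin^2\theta/\cos\theta$. Whenever $\lambda$ is not an integer, the minimax regret is $\widetilde\Theta(T^{(k+2)/(k+4)})$ with $k=\min\{\lfloor\lambda\rfloor,d-1\}$. The exponent thus climbs the staircase $1/2,3/5,2/3,5/7,\dots$ as the cap widens. For $\lambda\le1$ and a known cap, an explicit change of variables makes all the losses convex, which gives $\widetilde O(poly(d)\sqrt T)$ regret in polynomial time. No such change of variables exists for $\lambda>1$.

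## Introduction

In online bandit learning, a learner makes a sequence of decisions and sees only the cost of each one. Convex losses allow regret of order $\sqrt T$, whereas for general Lipschitz losses the exponent of $T$ tends to one as the dimension grows. Zhang et al. (2015) introduced a structured class of non-convex losses through the following protocol.

- In round $t$, the learner chooses $x_t$ in the unit ball $\mathbb B\subset\mathbb R^d$. An oblivious adversary has fixed a unit *target* $u_t$ and a non-increasing *link* $f_t$. Neither is revealed.
- The learner observes a number $c_t$ whose mean, given the past and $x_t$, is $f_t(u_t^\top x_t)$.

Performance is measured by
$$\text{regret}=\sum_{t=1}^Tf_t(u_t^\top x_t)-\min_{x\in\mathbb B}\sum_{t=1}^Tf_t(u_t^\top x).$$

Let $\bar u_t$ be the average of the first $t$ targets, $V_T=\sum_t\|u_t-\bar u_T\|^2$ and $\rho_T=\min_t\|\bar u_t\|$. Zhang et al. obtain regret $\widetilde O(T^{2/3}/(\gamma\rho_T)+\sqrt{TV_T})$, where $\gamma$ measures the average slope of the links. This is sublinear only when $V_T=o(T)$. It gives no guarantee if the targets keep fluctuating by a fixed angle, however small, as the signed examples of a classification problem do.

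*How much does a fixed amount of fluctuation cost?* We let the targets move arbitrarily in a cap of angle $\theta$, and let the links change arbitrarily subject to $f_t''\ge-\kappa|f_t'|$. The cost depends on
$$\lambda=\frac{\kappa\sin^2\theta}{\cos\theta},$$
and it grows in jumps:

| $\lambda$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $\cdots$ | $(d-1,\infty)$ |
|---|---|---|---|---|---|---|
| Minimax regret, up to logarithms | $T^{1/2}$ | $T^{3/5}$ | $T^{2/3}$ | $T^{5/7}$ | $\cdots$ | $T^{(d+1)/(d+3)}$ |

The reason is geometric. Monotonicity pushes the optimum to the sphere, whose curvature bends the loss upward in every tangent direction. A link can bend it downward only along its own target. An average of losses therefore has a budget $\lambda$ of downward curvature, and flattening one direction uses one unit. The problem is as hard as a smooth bandit problem in as many variables as the adversary can flatten.

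## Related Work

We review the closest results and the techniques that we borrow.

### Online Convex Optimization

For convex losses with bandit feedback, $\widetilde O(\sqrt T)$ regret was obtained by Bubeck et al. (2015) in one dimension, and by Bubeck and Eldan (2016) and Hazan and Li (2016) in general. Fokkema et al. (2024) achieve $\widetilde O(d^{3.5}\sqrt T)$ in polynomial time, and Bakhtiari et al. (2026) lower the dimension factor in the regret to $d^{3/2}$.

Our general upper bound uses minimax duality and the information ratio of Russo and Van Roy (2016), as Bubeck et al. (2015) do. Exploring level sets and then combining the exploratory distributions follows Lattimore (2020). Lemma 3 below is an elementary fixed-dimensional version of the exploration results in these papers.

### Online Non-convex Optimization

Bandits with a single fixed target have been studied for changing convex links (Lattimore 2021) and for a fixed non-convex link (Huang et al. 2021; Rajaraman et al. 2023). Those results do not cover moving targets.

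Treating our losses as arbitrary Lipschitz functions gives $\widetilde O(T^{(d+1)/(d+2)})$ regret by discretization (Kleinberg 2004). Zooming improves on this when the near-optimal set is small (Bubeck et al. 2011; Podimata and Slivkins 2021), but its guarantees depend on a dimension attached to the instance. The exponent $(k+2)/(k+4)$ is the known one for twice differentiable functions of $k$ variables (Liu, Wang, and Singh 2021). Here the losses need not be differentiable, and the targets may span all of $\mathbb R^d$.

Ghai, Lu, and Hazan (2022) and Barakat et al. (2026) assume that some reparameterization makes the losses convex, and the latter obtain $O(T^{3/4})$ bandit regret. We determine exactly when such a reparameterization exists for the present class. Ours is an exp-concavifying map in the sense of Kamalaruban, Williamson, and Zhang (2015), who construct exact maps for binary proper losses and approximate ones for more classes.

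## Online Bandit Learning with Targets in a Cap

Fix $d\ge2$, $\theta\in(0,\pi/2)$ and $\kappa,L,B>0$. We make three assumptions.

- **(A1)** Each $f_t:\mathbb R\to\mathbb R$ is non-increasing and $L$-Lipschitz, $|f_t|\le B$ on $[-1,1]$, and $|c_t|\le B$.
- **(A2)** $f_t(z)=\phi_t(\exp(\kappa z))$ for a convex function $\phi_t$ on $(0,\infty)$.
- **(A3)** For some unit vector $e$, all targets lie in $U=U(e,\theta)=\{u:\|u\|=1,\ u^\top e\ge\cos\theta\}$.

Assumption (A1) is from Zhang et al. (2015). For twice differentiable links, (A2) says that $f_t''\ge-\kappa|f_t'|$. It holds for every convex non-increasing link. It also holds for every sigmoid $1/(1+\exp(\kappa(z-b)))$, which is concave on all of $[-1,1]$ if $b\ge1$. We assume no lower bound on the slopes.

Under (A3) we have $\rho_T\ge\cos\theta$ and $V_T=T(1-\|\bar u_T\|^2)\le T\sin^2\theta$. For even $T$, both are equalities when the targets alternate between opposite points of the rim. So $\lambda$ is the worst-case value of $\kappa V_T/(T\rho_T)$.

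### The Algorithm

The algorithm is for $\lambda\le1$ and a known center $e$. It runs a convex bandit algorithm on the $(d-1)$-dimensional ball
$$\mathcal P=\{p\perp e:\ \|p\|\le\cos\theta\,\exp(-\cos^2\theta/3)\}.$$
The function $r\exp(-r^2/3)$ has positive derivative on $[0,1]$. Hence each $p\in\mathcal P$ determines, smoothly, a unique $\xi\perp e$ with $\|\xi\|\le\cos\theta$ and
$$p=\xi\exp(-\|\xi\|^2/3).\tag{1}$$
With $\tau=\tan\theta$, define the bijection $\Psi:\mathcal P\to U$ by
$$\Psi(p)=\tau\xi+\sqrt{1-\tau^2\|\xi\|^2}\;e .$$
Evaluating it takes one scalar root-finding step.

> **Algorithm 1** Bandit Learning by a Change of Variables
>
> **Input:** $e$, $\theta$, $B$, $T$
>
> Initialize the algorithm $\mathcal A$ of Fokkema et al. (2024) on $\mathcal P$.
>
> **for** $t=1,\dots,T$ **do**
> 1. Obtain $p_t$ from $\mathcal A$ and submit $x_t=\Psi(p_t)$.
> 2. Observe $c_t$ and pass $(c_t+B)/(4B)$ to $\mathcal A$.

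### The Main Results

Let $R_T$ be the minimax expected regret under (A1)–(A3) when the learner knows $\kappa,\theta,L,B,T$ but not $e$. Let $R_T^\circ\le R_T$ be the same quantity when $e$ is known too. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $d,\kappa,\theta,L,B$.

**Regret Bound for a Narrow Cap.** On the first step of the staircase, the problem reduces to a convex one.

**Theorem 1.** *If $\lambda\le1$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\text{regret}\le B\,d^{3.5}\sqrt T\;\mathrm{polylog}(T,d,1/\delta).$$

For example, $\kappa=1$ permits $\theta=51^\circ$, and then $V_T$ can exceed $0.6\,T$.

**Regret Bound for an Arbitrary Cap.** The next result does not require knowledge of the center.

**Theorem 2.** *Let $k=\min\{\lfloor\lambda\rfloor,d-1\}$. For $T\ge2$,*
$$R_T\le C\,T^{\frac{k+2}{k+4}}\log^{3/2}T .$$

**Lower Bounds.** The following bounds concern the whole class of links, rather than any one fixed link.

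**Theorem 3.** *For every integer $k$ with $0\le k\le d-1$ and $k<\lambda$, and every $T\geq 1$,*
$$R_T^\circ\ge C^{-1}\,T^{\frac{k+2}{k+4}} .$$

Theorems 2 and 3 match up to a logarithmic factor unless $\lambda\in\{1,\dots,d-1\}$. Theorem 1 also settles $\lambda=1$ for a known center.

Theorem 3 has two further consequences. First, for $\lambda>1$ no map from a convex body onto $U$ makes all the losses convex, since Algorithm 1 with that map would contradict the $T^{3/5}$ bound. Second, (A2) cannot be dropped: without it, every $\theta>0$ forces regret $\Omega(T^{(d+1)/(d+3)})$.

Finally, the constant in Theorem 2 cannot be polynomial in $d$ in general.

**Theorem 4.** *If $\lambda>2$, there is $\zeta>0$, independent of $d$, such that $R_T^\circ\ge\zeta T$ whenever $T\le\zeta\exp(\zeta d)$.*

## Analysis

Write $F^*=\min_{\mathbb B}F$, and let $\mathbb B(w,r)$ be the closed ball of radius $r$ about $w$. Let $\mathcal C(e,\theta)$ be the set of finite convex combinations of losses $x\mapsto f(u^\top x)$ satisfying (A1)–(A3).

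Every average $F$ of such losses satisfies
$$F(x+he)\le F(x)\ \text{ for }h\ge0,\qquad F^*=\min_UF.\tag{2}$$
The first property is immediate. For the second, project $x\in\mathbb B$ onto the convex cone generated by $U$. This does not increase $\|x\|$, and it does not decrease $u^\top x$ for any $u\in U$. Then move along $e$ until reaching the sphere, at a point of $U$.

### Proof of Theorem 1

**Lemma 1.** *Let $\kappa_0=\cos\theta/\sin^2\theta$. For every $u\in U$, the function $\exp(\kappa_0u^\top\Psi(p))$ is concave on $\mathcal P$.*

Since $\kappa/\kappa_0=\lambda\le1$, the function $\exp(\kappa u^\top\Psi(p))$ is concave as well. Each $\phi_t$ is convex and non-increasing, so $f_t(u_t^\top\Psi(p))$ is convex in $p$. By (2), the best point in hindsight can be taken in $U=\Psi(\mathcal P)$.

Theorem 1 of Fokkema et al. (2024) concerns oblivious convex losses with values in $[0,1]$ on a convex body, observed with conditionally centered noise $\varepsilon_t$ satisfying $\mathrm E[\exp(\varepsilon_t^2)\mid\text{past, action}]\le2$. It gives regret $d^{3.5}\sqrt T\,\mathrm{polylog}(T,d,1/\delta)$ with probability $1-\delta$, in polynomial time. Our rescaled losses lie in $[0,1/2]$ and our rescaled noise is bounded by $1/2$, so it applies. ∎

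### Proof of Lemma 1

Write $u=\varrho\cos\theta\,e+\sin\theta\,y$ with $y\perp e$, $\|y\|\le1$ and $1\le\varrho\le1/\cos\theta$. Put $r=\|\xi\|\le1$ and $\eta=\sqrt{1-\tau^2r^2}\in[\cos\theta,1]$. Then
$$\psi:=\kappa_0u^\top\Psi(p)=y^\top\xi+\varrho\eta/\tau^2 .$$
Let $p$ move along a line at constant speed. We must show that $\dot\psi^2+\ddot\psi\le0$. Choose the speed so that $v=\dot\xi$ has unit length at the point considered. Decompose $\xi=mv+\xi_\perp$ and $y=bv+y_\perp$, with $\xi_\perp,y_\perp\perp v$.

Differentiating (1) twice and using $\ddot p=0$ gives
$$\ddot\xi=\tfrac43mv+\alpha\xi,\qquad\alpha=\tfrac23(1+\xi^\top\ddot\xi)-\tfrac49m^2 .$$
Substituting $\xi^\top\ddot\xi=\frac43m^2+\alpha r^2$, we find
$$\sigma:=\alpha-\tfrac23=\frac{4(r^2+m^2)}{9-6r^2}\le\tfrac43(r^2+m^2).\tag{3}$$
Thus $\ddot\xi=(2+\sigma)mv+\alpha\xi_\perp$. Also $\alpha\in[\frac23,\frac{10}3]$, so $\alpha-\alpha^2/4\ge\frac59$.

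Next, $\dot\eta=-\tau^2m/\eta$ and $\ddot\eta=-(\tau^2/\eta)(1+\xi^\top\ddot\xi+\tau^2m^2/\eta^2)$. With $\omega=\varrho/\eta\in[1,1+\tau^2]$, we get $\dot\psi=b-\omega m$ and
$$\ddot\psi\le(2+\sigma)mb+\alpha y_\perp^\top\xi_\perp-\omega\left(1+(2+\sigma+\tau^2)m^2+\alpha\|\xi_\perp\|^2\right).$$
Using $1\le\omega\le1+\tau^2$,
$$\dot\psi^2+\ddot\psi\le b^2+\alpha y_\perp^\top\xi_\perp+(\sigma-2(\omega-1))mb-\omega-(\omega+\sigma)m^2-\alpha\|\xi_\perp\|^2 .$$
Since $b^2+\|y_\perp\|^2\le1$, the first two terms sum to at most $1+\alpha^2\|\xi_\perp\|^2/4$. The third is at most $\sigma|m|+(\omega-1)(1+m^2)$. Therefore
$$\begin{aligned}\dot\psi^2+\ddot\psi&\le\sigma|m|(1-|m|)-m^2-\tfrac59(r^2-m^2)\\&\overset{(3)}\le\tfrac13(r^2+m^2)-\tfrac59r^2-\tfrac49m^2\le0.\qquad∎\end{aligned}$$

### Proof of Theorem 2

The main step constructs, from a reference function $\bar F$, a small set of actions. For any other $F$, one of these actions is either nearly optimal or reveals a difference from $\bar F$ comparable to its regret.

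**Lemma 2.** *Let $k=\min\{\lfloor\lambda\rfloor,d-1\}$, $\bar F\in\mathcal C(e,\theta)$ and $0<\Delta\le1/2$. There is $W\subset\mathbb B$ with $|W|\le C\Delta^{-k/2}\log^2(1/\Delta)$ such that, for every $F\in\mathcal C(e,\theta)$, some $x\in W$ satisfies*
$$F(x)-F^*\le C\left(\Delta+|F(x)-\bar F(x)|\right).\tag{4}$$

Choose $\theta'\in(\theta,\pi/2)$ so close to $\theta$ that $\lfloor\lambda\rfloor$ is unchanged. Choose $J=O(1)$ centers $e_j$ so that every cap of angle $\theta$ lies in some $U(e_j,\theta')$. Restrict the learner and the comparator to a $\Delta$-net $\mathcal X$ of $\mathbb B$ with $|\mathcal X|\le(3/\Delta)^d$. This costs at most $LT\Delta$.

The learner randomly rounds $c_t$ to $\pm B$, preserving its mean. The law of the feedback then depends only on the loss, and there are finitely many deterministic policies. By the minimax theorem, it suffices to bound the Bayesian regret under each finitely supported prior on admissible loss sequences $(\ell_t)$.

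Let $Z=(j,x^\circ)$, where $j$ indexes a cap $U(e_j,\theta')$ containing all the targets and $x^\circ$ minimizes the total loss on $\mathcal X$. Fix $t$, condition on the history, and set
$$F_Z=\mathrm E[\ell_t\mid Z],\qquad F_j=\mathrm E[\ell_t\mid j],\qquad F_0=\mathrm E[\ell_t].$$
Both $F_Z$ and $F_j$ belong to $\mathcal C(e_j,\theta')$. Apply Lemma 2 to each $F_j$ and round the resulting points to $\mathcal X$, which changes only the constant in (4). Let $\pi(Z)$ be the point supplied for $F=F_Z$ and $\bar F=F_j$. It takes at most $N=O(\Delta^{-k/2}\log^2(1/\Delta))$ values. The learner draws $x_t$ from the law $q$ of $\pi(Z)$, using fresh randomness.

Put $D_Z=|F_Z-F_j|+|F_Z-F_0|$. By (4), the expected regret of this round is at most
$$\mathrm E[F_0(\pi(Z))-F_Z^*]\le C\Delta+C\,\mathrm E[D_Z(\pi(Z))].$$
We have $\mathrm E[1/q(\pi(Z))]\le N$. Also $\mathrm E(F_Z(x)-F_j(x))^2\le\mathrm E(F_Z(x)-F_0(x))^2$ for every $x$, because $F_j=\mathrm E[F_Z\mid j]$. The Cauchy–Schwarz and Pinsker inequalities give
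$$\begin{aligned}\left(\mathrm E[D_Z(\pi(Z))]\right)^2&\le N\sum_xq(x)\,\mathrm E[D_Z(x)^2]\\&\le4N\sum_xq(x)\,\mathrm E(F_Z(x)-F_0(x))^2\le8B^2NI_t ,\end{aligned}$$
where $I_t$ is the mutual information, given the history, between $Z$ and this round's action and feedback. By the chain rule, $\sum_t\mathrm EI_t\le\log(J|\mathcal X|)$. Hence
$$R_T\le CT\Delta+C\sqrt{T\Delta^{-k/2}\log^3(1/\Delta)} .$$
Take $\Delta=\frac12T^{-2/(k+4)}$. ∎

### Proof of Lemma 2

We use two more lemmas. The first lets us treat a convex piece of the problem as a single arm.

**Lemma 3.** *Let $\bar g$ be continuous and convex on a convex body $K\subset\mathbb R^d$, and let $0<\Delta\le1/2$. There is a set of $O(\log(1/\Delta))$ points of $K$ such that, for every continuous convex $g$ with $|g-\bar g|\le2B+1$, one of these points $y$ satisfies*
$$\max\{g(y)-\min g,\ |\min g-\min\bar g|\}\le13\,|g(y)-\bar g(y)|+\Delta .$$

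The second is where the integer $k$ arises. Call $x\in\mathbb B$ *$\rho$-critical* for $F$ if $\nabla F(x)\ne0$ and the descent direction $n(x)=-\nabla F(x)/\|\nabla F(x)\|$ satisfies $n(x)^\top x\ge1-\rho^2$.

**Lemma 4.** *If $F\in\mathcal C(e,\theta)$ has continuously differentiable links, then for every $\rho>0$ its $\rho$-critical points can be covered by $O(1+\rho^{-k})$ balls of radius $\rho$.*

We may assume that the links of $\bar F$ are smooth. Indeed, convolving them with a narrow smooth density changes $\bar F$ by at most $\Delta$ and preserves the assumptions, with $B+1$ in place of $B$.

**Convex patches.** Put $A=\max\{1,2\kappa/\cos\theta\}$ and $r_0=\cos\theta/(25A)$. For $w\in U$ and $r\le r_0$, define
$$\Gamma_w(y)=y-A\|y-w\|^2e .$$
For $u\in U$, the function $u^\top\Gamma_w$ on $\mathbb B(w,6r)$ has gradient of norm at most $2$ and Hessian at most $-2A\cos\theta\,I\preceq-4\kappa I$. So $\exp(\kappa u^\top\Gamma_w)$ is concave there. It follows that $G=F\circ\Gamma_w$ and $\bar G=\bar F\circ\Gamma_w$ are convex on $\mathbb B(w,6r)$.

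Consider a patch that reaches the sphere and a wider one slightly below it:
$$K^+=\mathbb B\cap\mathbb B(w,3r),\qquad K^-=(1-12Ar^2)\mathbb B\cap\mathbb B(w,6r).$$
On both patches $A\|y-w\|^2\le2y^\top e$, so $\Gamma_w$ maps them into $\mathbb B$. Write $m^\pm=\min_{K^\pm}G\ge F^*$ and $\bar m^\pm=\min_{K^\pm}\bar G$.

**Claim A.** *If $w$ is within $r$ of a minimizer $x^*\in U$ of $F$, then*
$$m^+-F^*\le LAr^2\quad\text{and}\quad m^+-F^*\le\tfrac14(m^--F^*).$$

The first bound follows from $x^*\in K^+$. For the second, let $y^*=x^*+4Ar^2e$. Then $\|y^*-w\|\le2r$, so $\Gamma_w(y^*)=x^*+he$ with $h\ge0$, and $G(y^*)\le F^*$ by (2). For any $y\in K^-$, the point $\frac34y^*+\frac14y$ is within $3r$ of $w$ and has norm at most $\frac34(1+4Ar^2)+\frac14(1-12Ar^2)=1$. It therefore lies in $K^+$, and convexity gives $m^+\le\frac34F^*+\frac14m^-$.

**Claim B.** *If $\bar m^+<\bar m^-$, then $\bar F$ has an $O(r)$-critical point within $O(r)$ of $w$.*

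Let $y^\pm$ minimize $\bar G$ on $K^\pm$. By convexity, $\nabla\bar G(y^-)^\top(y^+-y^-)<0$. Let $n'$ be the unit vector opposite to this gradient. Optimality of $y^-$ gives
$$n'^\top y\le n'^\top y^-<n'^\top y^+\qquad\text{for all }y\in K^-.\tag{5}$$
For $v\perp y^+$ with $\|v\|\le r$, the point $(1-13Ar^2)y^++v$ belongs to $K^-$. Indeed, it is within $6r$ of $w$, and $(1-13Ar^2)^2+r^2\le(1-12Ar^2)^2$. Thus (5) yields $n'^\top v<13Ar^2\,n'^\top y^+$.

Taking $v=0$ shows that $n'^\top y^+>0$. Maximizing over $v$ shows that the component of $n'$ orthogonal to $y^+$ has norm at most $13Ar$. Hence $\|n'-w\|=O(r)$, and so $n'^\top w\ge1-O(r^2)$. Applying (5) to $y=(1-12Ar^2)w$ now gives $\|y^-\|\ge1-O(r^2)$.

Let $x=\Gamma_w(y^-)$. Then $\|x\|\ge1-O(r^2)$ and $\|x-w\|=O(r)$. The Jacobian of $\Gamma_w$ is within $12Ar\le1/2$ of the identity, so $\|n(x)-n'\|=O(r)$. Consequently
$$2n(x)^\top x=1+\|x\|^2-\|n(x)-x\|^2\ge2-O(r^2),$$
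which proves the claim.

**Construction of $W$.** Let $r_i=2^{-i}r_0$, and let $i_{\max}$ be the first $i$ with $r_i^2\le\Delta$. For $0\le i\le i_{\max}$, let $\mathcal N_i$ be a maximal $r_i$-separated subset of $U$.

- Call $w\in\mathcal N_i$ *active* if $\bar m^+<\bar m^-$ for the pair $(w,r_i)$.
- Call $w\in\mathcal N_i$ *tested* if $i=0$ or $w$ is within $3r_i$ of an active point of $\mathcal N_{i-1}$.

By Claim B and Lemma 4, each level has $O(r_i^{-k})$ active points, and hence $O(r_i^{-k})$ tested points. For each tested point, apply Lemma 3 to $\bar G$ on $K^+$ and on $K^-$. Let $W$ consist of the images of all the resulting points under the corresponding maps $\Gamma_w$. This set does not depend on $F$, and it has the stated size.

**Verification of (4).** Given $F$, choose $w_i\in\mathcal N_i$ within $r_i$ of a fixed minimizer $x^*\in U$. Let $i$ be the first index at which $w_i$ is inactive or $i=i_{\max}$. Then $w_i$ is tested. Let $x^\pm\in W$ be the points that Lemma 3 supplies for $G$ on its two patches, and let $D^\pm=|F(x^\pm)-\bar F(x^\pm)|$. We have
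$$F(x^\pm)-F^*\le m^\pm-F^*+13D^\pm+\Delta .\tag{6}$$

If $i=i_{\max}$, Claim A gives $m^+-F^*\le LA\Delta$, so $x^+$ satisfies (4).

Otherwise $\bar m^-\le\bar m^+$. With $D=\max\{D^+,D^-\}$, Claim A and Lemma 3 give
$$\tfrac34(m^--F^*)\le m^--m^+\le26D+2\Delta .$$
Since $m^+\le m^-$, (6) shows that the point attaining $D$ has $F(x)-F^*\le48D+4\Delta$. ∎

### Proof of Lemma 3

Subtract a common constant so that $\min\bar g=\bar g(y_0)=0$. We first construct, for each $\epsilon>0$, a set $W_\epsilon$ of $O(1)$ points in $K'=\{\bar g\le\epsilon\}$ such that
$$\min g\le-\epsilon\quad\Longrightarrow\quad\max_{W_\epsilon}|g-\bar g|\ge\epsilon/4.\tag{7}$$

By John's theorem, we may choose affine coordinates in which $\mathbb B\subset K'\subset d\,\mathbb B$. On $\frac34y_0+\frac14K'$ we have $\bar g\le\epsilon/4$. This set contains a ball of radius $1/4$, and hence a simplex $S$ containing a ball $\mathbb B(a,2\beta)$ with $\beta=1/(8d)$. Let $W_\epsilon$ consist of the vertices of $S$, a $\beta$-net of $K'$, and a $\beta$-net of $\{\bar g=\epsilon\}$. Each net is taken inside the set it covers.

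Suppose that (7) fails, and let $g(y^*)\le-\epsilon$. By convexity, $g<\epsilon/2$ on $S$. For $s\in[0,\frac12]$, put $a_s=(1-s)a+sy^*$. The ball $\mathbb B(a_s,\beta)$ lies in $(1-s)S+sy^*$, so $g<(1-s)\epsilon/2-s\epsilon$ on it.

If $a_{1/2}\in K'$, some net point has $g<-\epsilon/4$ and $\bar g\ge0$. Otherwise $\bar g(a_s)=\epsilon$ for some $s\le\frac12$, and some net point has $g<\epsilon/2$ and $\bar g=\epsilon$. Both cases are contradictions, so (7) holds.

Now take $y_0$ together with the sets $W_\epsilon$ for $\epsilon=2^i\Delta\le2B+1$, $i\ge0$. If $\min g\ge-\Delta$, the point $y_0$ has the required property, because $\min g\le g(y_0)$ and $\bar g(y_0)=0$. Otherwise choose $\epsilon$ with $\epsilon\le-\min g<2\epsilon$, and let $y\in W_\epsilon$ have $D=|g(y)-\bar g(y)|\ge\epsilon/4$. Then $|\min g|\le8D$ and $g(y)-\min g\le D+3\epsilon\le13D$. ∎

### Proof of Lemma 4

We may assume $\rho\le1$. A $\rho$-critical point satisfies $\|x\|\ge1-\rho^2$ and $\|n(x)-x\|\le\sqrt2\rho$. The first fact settles the case $k=d-1$, so let $k=\lfloor\lambda\rfloor$.

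Write $F(x)=\sum_ip_if_i(u_i^\top x)$. For a $\rho$-critical $x$, let $\nu_x$ be the distribution that gives $u_i$ weight proportional to $p_i|f_i'(u_i^\top x)|$. Let $\mu$ and $\Sigma$ be its mean and covariance. Then $n(x)=\mu/\|\mu\|$, $\|\mu\|\ge\cos\theta$ and $\operatorname{tr}\Sigma=1-\|\mu\|^2$. Hence
$$M_x:=\kappa\Sigma/\|\mu\|\succeq0,\qquad\operatorname{tr}M_x\le\lambda.\tag{8}$$

Let $x,y$ be $\rho$-critical with $F(y)\le F(x)$, and put $h=y-x$. By (A2),
$$f_i(u_i^\top y)\ge f_i(u_i^\top x)-|f_i'(u_i^\top x)|\,\frac{\exp(\kappa u_i^\top h)-1}{\kappa}.$$
Averaging over $i$ and expanding the cumulant generating function, we get
$$0\le\log\mathrm E_{\nu_x}\exp(\kappa u^\top h)\le\kappa\mu^\top h+\tfrac{\kappa^2}2h^\top\Sigma h+O(\|h\|^3).$$
Moreover, $2x^\top h+\|h\|^2=\|y\|^2-\|x\|^2\le2\rho^2$, so $2n(x)^\top h\le-\|h\|^2+2\rho^2+3\rho\|h\|$. Multiplying the previous display by $2/(\kappa\|\mu\|)$ therefore gives
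$$\|h\|^2\le h^\top M_xh+C_1\left(\rho^2+\rho\|h\|+\|h\|^3\right).\tag{9}$$

We finish with the cone argument familiar from geometric measure theory. Let $\eta=1-\lambda/(k+1)>0$. Since $x$ and $M_x$ range over bounded sets, the $\rho$-critical points can be split into $O(1)$ classes in each of which
$$\|x-y\|\le\eta/(4C_1),\qquad\|M_x-M_y\|\le\eta/4 .$$
Fix a class and one of its matrices $M$. Let $P$ project onto the top $k$ eigenvectors of $M$. By (8), the remaining eigenvalues are at most $1-\eta$. So throughout the class,
$$h^\top M_xh\le\lambda\|Ph\|^2+(1-3\eta/4)\|h\|^2 .$$
Then (9) gives $\frac\eta2\|h\|^2\le\lambda\|Ph\|^2+C_1(\rho^2+\rho\|h\|)$, and hence
$$\|y-x\|\le C(\|P(y-x)\|+\rho).$$
This bound is symmetric in $x$ and $y$, so it holds for all pairs in the class. Dividing the range of $P$ into cubes of side $\rho$ splits the class into $O(\rho^{-k})$ sets of diameter $O(\rho)$. ∎

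### Proof of Theorem 3

In all lower bounds, the feedback takes the values $\pm B$. Links are defined on $[-1,1]$ and extended along their tangent lines, which preserves (A1) and (A2). The losses are drawn independently with a common mean $F$, so the expected regret is at least $\mathrm E\sum_t(F(x_t)-F^*)$.

For $k=0$, use $f(z)=-\epsilon z$ and one of two distinct targets $u,u'\in U$. If $\epsilon$ is a small multiple of $T^{-1/2}$, Pinsker's inequality puts the two laws of the interaction within total variation $1/2$. The two regrets of any action sum to at least $\epsilon(2-\|u+u'\|)$, which gives the claim.

Now let $k\ge1$. Fix a $(k+1)$-dimensional subspace $E$ containing $e$, with orthogonal projector $\Pi$.

**A loss with a $k$-dimensional set of minimizers.** We use the spherical form of Newton's shell theorem: the potential of a uniform shell is constant inside it. Let $h(z)=kz/(1-z^2)$, which is increasing on $(-1,1)$. The condition $k<\lambda$ says exactly that $h(\cos\theta)<\kappa$. Choose $\beta\in(0,\theta/2)$ with $h(\cos(\theta-2\beta))<\kappa$.

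Let $\varrho$ equal $h$ on $[\cos2\theta,\cos(\theta-2\beta)]$, extended continuously by constants. Define $f$ by
$$f(0)=0,\qquad f'(z)=-a\exp\Big(\int_0^z\varrho\Big),$$
with $a>0$ so small that $|f|\le B/4$ and $|f'|\le L/2$ on $[-1,1]$. On that interval, both $-f'$ and $f''+\kappa|f'|=(\kappa-\varrho)|f'|$ are bounded below by a positive constant.

On the unit sphere of $E$, the Laplacian of $x\mapsto f(u^\top x)$ is
$$(1-z^2)f''(z)-kzf'(z)=|f'(z)|\left(kz-(1-z^2)\varrho(z)\right),\qquad z=u^\top x .$$
For $u,x\in U\cap E$ we have $z\ge\cos2\theta$, so this is nonnegative. It vanishes if the angle between $u$ and $x$ is at least $\theta-2\beta$.

Let $\omega\in E$ have a smooth density that is invariant under the orthogonal maps of $E$ fixing $e$. Let it be supported where $1\le\|\omega\|\le2$ and the angle to $e$ lies in $[\theta-\beta,\theta]$. Set $u=\omega/\|\omega\|$ and $F_0(x)=\mathrm Ef(u^\top x)$.

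On $U\cap E$, the function $F_0$ is a $C^2$ function $g(\varphi)$ of the angle $\varphi$ to $e$, with $g'(0)=0$. The Laplacian computation gives $(\sin^{k-1}\varphi\;g'(\varphi))'\ge0$, with equality for $\varphi\le\beta$. So $g$ is non-decreasing, and it is constant on $[0,\beta]$. Since $F_0(x)=F_0(\Pi x)$, applying (2) within $E$ shows that every point of $U(e,\beta)\cap E$ minimizes $F_0$ over $\mathbb B$.

**Hiding a dip.** The function $\Phi(y)=\mathrm E\cos(\omega^\top y)$ is a Schwartz function on $E$ with $\Phi(0)=1$. Choose $D\ge1$ such that $|\Phi(y)|\le1/2$ for $y\in E$ with $\|y\|\ge D$. For small $r$, choose $N\ge r^{-k}/C$ points $w_j\in U(e,\beta)\cap E$ at mutual distances greater than $2Dr$.

In environment $j$, each round uses a fresh $\omega$, the target $\omega/\|\omega\|$, and the link
$$f(z)-\epsilon r^2\cos\left(\frac{\|\omega\|z-\omega^\top w_j}{r}\right).$$
The perturbation changes $f'$ by at most $2\epsilon r$ and $f''$ by at most $4\epsilon$. For a small $\epsilon$ independent of $r\le1$, these links therefore satisfy (A1) and (A2) and are bounded by $B/2$ on $[-1,1]$. The mean loss is
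$$F_j(x)=F_0(x)-\epsilon r^2\,\Phi\big((\Pi x-w_j)/r\big).$$
Since $F_j(w_j)=F_0^*-\epsilon r^2$, every $x\in\mathbb B$ with $\|\Pi x-w_j\|>Dr$ has $F_j(x)-F_j^*\ge\epsilon r^2/2$.

The rapid decay of $\Phi$ and the separation of the $w_j$ imply that $\sum_j(F_j(x)-F_0(x))^2\le Cr^4$ for every $x$. Let $P_j$ be the law of the interaction in environment $j$, and let $P_0$ be its law under the unperturbed link. All feedback means lie in $[-B/2,B/2]$, so the chain rule gives $\sum_j\mathrm{KL}(P_0\|P_j)\le CTr^4$.

Let $T_j$ count the rounds with $\|\Pi x_t-w_j\|\le Dr$. Then $\sum_jT_j\le T$, and Pinsker's inequality yields
$$\frac1N\sum_j\mathrm E_jT_j\le\frac TN+T\sqrt{\frac{CTr^4}N}.$$
If $r$ is a small multiple of $T^{-1/(k+4)}$, the right side is at most $T/2$. Some environment then forces expected regret at least $\epsilon r^2T/4$, which is of order $T^{(k+2)/(k+4)}$. ∎

### Proof of Theorem 4

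Draw a unit vector $w\perp e$ uniformly, and let $u_t=\cos\theta\,e\pm\sin\theta\,w$ with independent fair signs. Use the link
$$f(z)=-a\left(z+\tfrac\kappa2(z-\cos\theta-\epsilon)_+^2\right),$$
which satisfies (A1) and (A2) for small $a>0$.

If $|w^\top x|\le\epsilon$, the mean loss is $-a\cos\theta\,e^\top x\ge-a\cos\theta$. At $x=\cos\varphi\,e+\sin\varphi\,w$, it is at most
$$-a\left(\cos\theta\cos\varphi+\tfrac\kappa4(\cos(\theta-\varphi)-\cos\theta-\epsilon)_+^2\right).$$
For $\epsilon=0$ and small $\varphi>0$, this equals $-a\cos\theta\,(1+(\lambda-2)\varphi^2/4)+O(\varphi^3)$. Since $\lambda>2$, we can fix $\varphi,\epsilon,g>0$, independent of $d$, so that every action with $|w^\top x|\le\epsilon$ is at least $g$ worse than the optimum.

Couple the interaction with a run whose feedback always has mean $-a\cos\theta\,e^\top x_t$. That run is independent of $w$, and the two agree until the first round with $|w^\top x_t|>\epsilon$. By concentration on the sphere, such a round occurs with probability at most $2T\exp(-(d-1)\epsilon^2/2)$. Whenever this is at most $1/2$, the expected regret is at least $gT/2$. ∎

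## Conclusion and Future Work

Persistent variation of the targets does not prevent bandit learning with monotone non-convex losses. Under a one-sided curvature condition, the minimax exponent is a step function of $\kappa\sin^2\theta/\cos\theta$, and its first step is exactly the range in which the class can be made convex.

Several questions remain open.

- At $\lambda\in\{2,\dots,d-1\}$, and at $\lambda=1$ with an unknown center, our bounds place the exponent only between the two adjacent steps.
- Theorem 2 is non-constructive, and all our upper bounds assume an oblivious adversary.
- We do not know whether polynomial dependence on $d$ is possible for $1<\lambda\le2$.
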